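\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Proposition,sibling=theorem]{proposition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfJ}{\mathsf{J}}
\newcommand{\pub}{\mathsf{Pub}}
\newcommand{\prv}{\mathsf{Priv}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\dprv}{\hat d_{\mathrm{DP}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tri}[1]{\langle #1\rangle}

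\title{Differentially Private Domain Adaptation\\ with Elementary Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a small private sample can often improve its predictor by
reweighting that sample together with public data from a related domain.
Bassily, Cortes, Mao and Mohri gave a differentially private algorithm for this
task, and their main theorem bounds its privacy loss and its optimization
error. We give a short, self-contained proof of that theorem. Privacy follows
from one pointwise inequality between three densities, with no moments
accountant, composition theorem or tail bound. The algorithm is unchanged, and
the privacy guarantee holds for all $\e \le \log(81/\delta)$. The original
statement names no range for $\e$. We show that a range is needed and that ours
is the largest possible up to a constant factor. We also derive their rate for
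non-convex losses without computing a second derivative.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sensitive labeled data is often scarce, while public data from a similar
population is plentiful. A natural way to use both is to give each example a
weight and to learn the weights along with the predictor, as proposed by
\citet{ACM}. When the target sample is private, this raises a difficulty: the
weight of an example reflects its loss, so the weights need protection too.

\citet{BCMM} addressed this by running noisy projected gradient descent on the
predictor and the \emph{reciprocals} of the weights. Their main theorem gives
privacy and convergence guarantees for linear regression. Its proof
differentiates the objective term by term, analyzes each iteration as a
Gaussian mechanism, and appeals to the moments accountant of \citet{Abadi} to
combine the iterations. Their extension to non-convex losses also bounds every
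entry of the Hessian. How much of this is needed?

\textbf{Contributions.} We prove the main theorem from the definition of
differential privacy and basic facts about convexity
(Section~\ref{sec:convex}). Let $f$ and $f'$ be the densities of the whole
sequence of noisy gradients on two neighboring samples. We introduce a third,
fictitious run, whose gradients are extrapolated from those of the two samples.
Its density $f''$ satisfies
\begin{equation}
\label{eq:three}
  f \le e^{\e} f' + \delta f'' \qquad \text{at every point},
\end{equation}
as one sees by expanding a square. Integrating \eqref{eq:three} over an event
gives $(\e,\delta)$-differential privacy. The properties of the objective that
we need are all read from one formula for its subgradient.

We then turn to non-convex losses (Section~\ref{sec:nonconvex}). The gradient
with respect to the reciprocal weights is small everywhere, so these variables
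are always nearly stationary. Smoothness is therefore needed only in the
predictor, where it is an assumption, and the Hessian computation can be
dropped.

\textbf{Related work.} The objectives, algorithms and rates below are those of
\citet{BCMM}, and we know of no other proof of their theorems. The shortest
existing substitute for their privacy argument that we know is concentrated
differential privacy \citep{BS}, or the closely related R\'enyi differential
privacy \citep{Mironov}. It takes three steps. First, one computes the R\'enyi
divergence of two Gaussians. Second, one proves that divergence bounds add under
adaptive composition. Third, one converts the total into an $(\e,\delta)$
guarantee by a tail bound \citep[Lemmas~2.4, 2.3 and 3.5]{BS}. The square that
we expand, and the extrapolated mean, already appear in the first step. Our
observation is that applying this identity to the whole trajectory, before any
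integration, makes the other two steps unnecessary. The convergence half of the
main theorem uses the classical telescoping argument \citep{Zinkevich,NJLS}, as
does the original proof. Appendix~\ref{app:related} gives further attributions.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:opt} recalls
the optimization problem. The results are stated in Sections~\ref{sec:convex}
and \ref{sec:nonconvex}. The complete proof of the main theorem is in
Appendices~\ref{app:objective}--\ref{app:main}.

\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and $\proj_C$ for the Euclidean
projection onto a closed convex set $C$. Logarithms are natural, $\e > 0$ and
$\delta \in (0,1)$.

\textbf{Domain adaptation.} The examples $(x_i,y_i)$ with $i \le m$ form the
public sample, and those with $m < i \le m+n$ form the private sample. A
predictor is a vector in $\sW = \{w \in \Rset^d : \norm{w} \le \Lambda\}$. Its
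loss $\ell_i(w)$ on the $i$th example satisfies $0 \le \ell_i(w) \le B$ and
$\norm{\nabla \ell_i(w)} \le G$. Until Section~\ref{sec:nonconvex} we consider
linear regression:
\[
  \ell_i(w) = (w \cdot x_i - y_i)^2, \quad \norm{x_i} \le r, \quad |y_i| \le 1,
  \qquad B = (\Lambda r+1)^2, \quad G = 2r\sqrt{B}.
\]

\textbf{Privacy.} Two inputs $S,S'$ are \emph{neighbors} if one is obtained from
the other by replacing one private example. An algorithm $\mathcal{M}$ is
$(\e,\delta)$-differentially private \citep{DMNS,DKMMN} if
$\mathbb{P}(\mathcal{M}(S) \in O) \le e^\e\, \mathbb{P}(\mathcal{M}(S') \in O)
+ \delta$ for all neighbors and all measurable sets $O$.

\textbf{Discrepancy.} Each public example is charged an estimate
$\dprv \in [0,B]$ of the discrepancy between the domains. As in \citet{BCMM},
this number is released beforehand, with its own privacy budget, and is a fixed
input to the optimization. Appendix~\ref{app:disc} accounts for its release.

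\section{Optimization problem for supervised adaptation}
\label{sec:opt}

Fix $\alpha \in (0,1)$. The reference weights are $p_i = \alpha/m$ for $i \le m$
and $p_i = (1-\alpha)/n$ for $i > m$, so that $\sum_i p_i = 1$. The variable is
$v = (w,u) \in \sV = \sW \times \sU$, where $\sU = \prod_i [1/p_i,\infty)$. The
weight of example $i$ is $q_i = 1/u_i \in (0,p_i]$. Given
$\kappa_1,\kappa_2,\kappa_\infty \ge 0$, the objective of \citet{BCMM} is
\[
  \sfF(w,u) = \sum_{i=1}^{m+n} q_i \bigl(\ell_i(w) + \dprv 1_{i \le m}\bigr)
  + \kappa_1 \Bigl[\sum_{i=1}^{m+n} p_i^2 u_i - 1\Bigr]
  + \kappa_2 \norm{q} + \kappa_\infty \norm{q}_\infty .
\]
We set $\bar B = B + \kappa_1 + \kappa_2 + \kappa_\infty$.

To first order, the discrepancy and the two norms simply add a cost $c_i$ to the
$i$th loss. Let $\omega$ be a probability vector supported on the largest
coordinates of $q$, with ties resolved by any fixed measurable rule depending
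only on $u$, and let
\[
  c_i = \dprv 1_{i \le m} + \kappa_2 \frac{q_i}{\norm{q}} + \kappa_\infty \omega_i .
\]
Define $g(v)$ by its components along $w$ and along each $u_i$:
\begin{equation}
\label{eq:g}
  g^w(v) = \sum_{i=1}^{m+n} q_i \nabla \ell_i(w), \qquad
  g_i(v) = \kappa_1 p_i^2 - q_i^2 \bigl(\ell_i(w) + c_i\bigr).
\end{equation}
This is $\nabla \sfF(v)$ wherever $\sfF$ is differentiable. We split vectors into
three blocks, indexed by $b \in \{w,\pub,\prv\}$: the predictor, the first $m$
coordinates of $u$, and the last $n$. The set $\sV$ is the product of the
corresponding closed convex sets $\sV_b$.

\section{Guarantees for regression with linear predictors}
\label{sec:convex}

The algorithm is calibrated with the constants
\begin{gather*}
  K_w = G, \qquad K_\pub = \frac{\alpha^2 (B+\bar B)}{m^{3/2}}, \qquad
  K_\prv = \frac{(1-\alpha)^2 \bar B}{n^{3/2}},\\
  s_1 = \frac{2(1-\alpha)G}{n}, \qquad s_2 = \frac{(1-\alpha)^2 B}{n^2}, \qquad
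  L = \log\frac{3}{\delta}, \qquad \tau = \frac{\sqrt{L}}{\e}.
\end{gather*}
Their role is explained by the next lemma, proved in
Appendix~\ref{app:objective}.

\begin{restatable}{lemma}{Objective}
\label{lem:objective}
The following hold at every $v \in \sV$.

\noindent (i) The vector $g(v)$ is a subgradient of $\sfF$ at $v$. In particular,
$\sfF$ is convex on $\sV$.

\noindent (ii) For each block $b$, $\norm{g^b(v)} \le K_b$.

\noindent (iii) The block $g^\pub(v)$ does not depend on the private sample, and
the change $\Delta$ in $g(v)$ between neighbors satisfies
$\norm{\Delta^w}^2/s_1^2 + \norm{\Delta^\prv}^2/s_2^2 \le 4/3$.
\end{restatable}

Algorithm~\ref{alg} is the algorithm $\mathsf{CnvxAdap}$ of \citet{BCMM} in
block notation, with the same noise, step sizes and output.

\begin{algorithm}[ht]
\caption{$\mathsf{CnvxAdap}$ \citep{BCMM}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The two samples; $\dprv$; $(\e,\delta)$; $T \ge 1$; any
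  $v_0 = (w_0,u_0) \in \sV$ not depending on the private sample.
\STATE Let $\sigma_1 = 2 s_1 \tau \sqrt{T}$ and $\sigma_2 = 2 s_2 \tau \sqrt{T}$.
\STATE Let $M_w^2 = K_w^2 + d\sigma_1^2$, \ $M_\pub = K_\pub$, \
  $M_\prv^2 = K_\prv^2 + n\sigma_2^2$.
\STATE Let $\eta_b = D_b/(M_b\sqrt{T})$, where $D_w = \Lambda$ and
  $D_\pub = D_\prv = 1$.
\FOR{$t = 0$ to $T-1$}
\STATE Draw independent $z_t^w \sim \mathcal{N}(0,\sigma_1^2 I_d)$ and
  $z_t^\prv \sim \mathcal{N}(0,\sigma_2^2 I_n)$, and let $z_t^\pub = 0$.
\STATE For each block $b$, let
  $v_{t+1}^b = \proj_{\sV_b}\bigl(v_t^b - \eta_b (g^b(v_t) + z_t^b)\bigr)$.
\ENDFOR
\STATE \textbf{return} $\bar v = (\bar w,\bar u) = \frac1T \sum_{t=1}^T v_t$.
\end{algorithmic}
\end{algorithm}

\textbf{Three runs.} Consider random vectors $\zeta_0,\dots,\zeta_{T-1}$ in
$\Rset^k$, where $\zeta_t$ is a measurable function $a_t$ of the earlier vectors
plus fresh standard Gaussian noise. Whatever the rule $a = (a_t)$, their joint
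probability density is
\[
  f_a(\zeta) = (2\pi)^{-kT/2} \exp\Bigl(-\frac12 \sum_{t=0}^{T-1}
  \norm{\zeta_t - a_t(\zeta_0,\dots,\zeta_{t-1})}^2\Bigr).
\]
In particular, we are free to use a rule that arises from no sample. The
following lemma, proved in Appendix~\ref{app:three}, is our only privacy tool.

\begin{restatable}{lemma}{ThreeRuns}
\label{lem:three}
Suppose that $\frac12 \sum_t \norm{a_t - a'_t}^2 \le \rho$ at every point. Let
$\lambda > 0$ and $a'' = a + \lambda(a - a')$. Then, at every point,
\[
  f_a \le e^\e f_{a'} + e^{\lambda(1+\lambda)\rho - \lambda\e} f_{a''} .
\]
\end{restatable}

We can now state the main theorem, which is proved in Appendix~\ref{app:main}.

\begin{restatable}{theorem}{Main}
\label{th:main}
Algorithm~\ref{alg} is $(\e,\delta)$-differentially private for every $T \ge 1$
and every $\e \le \log(81/\delta)$. For every $\e > 0$, if $v^* = (w^*,u^*)$
minimizes $\sfF$ over $\sV$ and
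\[
  T \ge \max\biggl(1,\ \frac{n^2\e^2}{d(1-\alpha)^2\log\frac1\delta},\
  \frac{\bar B^2\e^2}{B^2\log\frac1\delta},\
  \frac{\bar B^2\e^2 n^3}{B^2 m^3 \log\frac1\delta}\biggr),
\]
then
\[
  \E[\sfF(\bar v)] - \sfF(v^*) \le
  \frac{13\, G\Lambda\sqrt{d\log\frac3\delta}}{n\e}
  + \frac{6B \max(1,\norm{u_0-u^*}^2)\sqrt{\log\frac3\delta}}{n^{3/2}\e}.
\]
\end{restatable}

Since $\log\frac3\delta \le 3\log\frac1\delta$ for $\delta \le \frac12$, this is
the bound of \citet[Section~4]{BCMM}, under their condition on $T$ and with
absolute constants. It is at most $19\,G\Lambda\sqrt{dL}/(n\e)$ once
$n \ge B^2\max(1,\norm{u_0-u^*}^4)/(G^2\Lambda^2 d)$, which is their rate for
large $n$. We do not revisit the lower bounds with which they compare it.

\textbf{The range of $\e$.} The original privacy statement places no restriction
on $\e$. Read literally, it is false, and the range in Theorem~\ref{th:main} can
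be enlarged by at most a constant factor. The example is given in
Appendix~\ref{app:range} and is not used elsewhere.

\begin{restatable}{proposition}{Range}
\label{prop:range}
Let $\delta \le \frac12$ and $\e \ge 2^{16}\log(3/\delta)$. For every $T \ge 1$,
there are problem parameters for which Algorithm~\ref{alg} is not
$(\e,\delta)$-differentially private.
\end{restatable}

For $\e > \log(81/\delta)$, one can run the algorithm with $L = \e$. Our proof
then gives privacy, and gives the error bound with $\e$ in place of
$\log(3/\delta)$.

\section{Guarantees in more general settings}
\label{sec:nonconvex}

Now let the losses be any functions that obey the bounds $B$ and $G$ of
Section~\ref{sec:prelim} and have $\beta$-Lipschitz gradients on $\sW$. For this
setting, \citet[Section~5]{BCMM} use a parameter $\mu > 0$ and the objective
\[
  \sfJ(w,u) = \sum_i q_i\bigl(\ell_i(w) + \dprv 1_{i \le m}\bigr)
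  + \kappa_1\Bigl[1 - \sum_i q_i\Bigr] + \kappa_2\norm{q}
  + \frac{\kappa_\infty}{\mu}\log\sum_i e^{\mu q_i}.
\]
Their algorithm $\mathsf{NCnvxAdap}$ is Algorithm~\ref{alg} with $\nabla\sfJ$ in
place of $g$ and all step sizes equal to $1/\gamma$. It returns $v_{t^*}$ for an
independent uniform index $t^* \in \{1,\dots,T\}$. They take for $\gamma$ a
bound $\bar\beta \ge \beta$ on the joint smoothness of $\sfJ$. We allow any
positive constant $\gamma \ge \beta$.

\textbf{Stationarity.} Convergence is measured by the gradient mapping
\citep{Beck},
\[
  \sG(v) = \gamma\bigl(v - \proj_\sV(v - \nabla\sfJ(v)/\gamma)\bigr).
\]
Its component along $u$ has norm at most $K = (K_\pub^2 + K_\prv^2)^{1/2}$ at
every point, so we only need progress in $w$. This leads to the following
result, proved in Appendix~\ref{app:nonconvex}.

\begin{restatable}{theorem}{NonConvex}
\label{th:nonconvex}
$\mathsf{NCnvxAdap}$ is $(\e,\delta)$-differentially private for
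$\e \le 2\log 3$. Let $A = \sqrt{2\gamma(B+\bar B)}$ and
$\nu = 2\tau\sqrt{d s_1^2 + n s_2^2}$. For every $\e > 0$, the choice
$T = \lceil A/\nu\rceil$ gives
\[
  \E\norm{\sG(v_{t^*})}^2 \le 3A\nu + 4K^2 .
\]
\end{restatable}

To compare with the original statement, treat $\alpha$, $G$, $B$, $\beta > 0$
and the $\kappa$'s as constants, as it does. Its assumption $n = O(m^3)$ gives
$K^2 = O(m^{-3} + n^{-3}) = O(1/n)$. Thus, for $\e = O(\sqrt{dL})$, and in
particular for $\e \le 2\log 3$, we recover the rate
\[
  \E\norm{\sG(v_{t^*})}^2 = O\biggl(\frac{\sqrt{\gamma d L}}{\e n}\biggr)
  \qquad\text{with}\qquad
  T = O\biggl(1 + \frac{\sqrt{\gamma}\,\e n}{\sqrt{dL}}\biggr).
\]
The further assumptions $m = O(n^3)$ and $\mu = O((m+n)^{2/3})$ of the original
analysis are not needed. Here too the original statement names no range for
$\e$, and we claim privacy only in the range stated.

\section{Conclusion}

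The main guarantee for private supervised adaptation follows from a subgradient
formula, an inequality between three densities and a telescoping sum.
Lemma~\ref{lem:three} uses nothing about adaptation, and applies to any
iterative method that sees the private data only through Gaussian perturbations
of queries of bounded sensitivity.

\appendix

\section{Related work}
\label{app:related}

Private adaptation from a public source was studied by \citet{BMS} for an
unlabeled target sample. Noisy gradient descent for private empirical risk
minimization was analyzed by \citet{BST}.

The privacy parameters delivered by Lemma~\ref{lem:three} are the usual ones
from concentrated differential privacy; only the derivation differs. The third
run is a discrete change of drift of Cameron--Martin--Girsanov type. A pointwise
inequality also underlies the conversion from R\'enyi to approximate
differential privacy of \citet[Proposition~12]{CKS}. Exact parameters for
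composed Gaussian mechanisms are available through hypothesis testing
\citep{DRS} or simulation \citep{ST}, with longer proofs. For a single Gaussian
mechanism, it is known that noise proportional to $1/\e$ is insufficient when
$\e$ is large \citep{BW,Zhao}. Proposition~\ref{prop:range} checks that this
failure survives projection and averaging.

The bounds $K_b$ and the separate sensitivities $s_1,s_2$ are those of
\citet{BCMM}. Bounding the two sensitivities jointly, by $4/3$ in place of $2$,
is what gives the range $\e \le \log(81/\delta)$. The estimate for the step in
$w$ in Appendix~\ref{app:nonconvex} is of a standard kind in the analysis of
proximal gradient methods \citep{GLZ,Reddi,LL}.

\section{Proofs of Section~\ref{sec:convex}}

\subsection{Proof of Lemma~\ref{lem:objective}}
\label{app:objective}

\Objective*

\begin{proof}
(i) Freeze $c$ at its value at $v$ and consider, for $u' > 0$, the function
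\[
  (w',u') \mapsto \sum_i \frac{\ell_i(w') + c_i}{u'_i}
  + \kappa_1\Bigl[\sum_i p_i^2 u'_i - 1\Bigr].
\]
It is convex, because $c_i \ge 0$ and $x^2/u = \max_s (2sx - s^2u)$ for $u > 0$.
It equals $\sfF$ at $v$ and lies below $\sfF$, because
$\tri{q/\norm{q},q'} \le \norm{q'}$ and $\tri{\omega,q'} \le \norm{q'}_\infty$.
Its gradient at $v$ is $g(v)$.

(ii) In \eqref{eq:g} we have $\sum_i q_i \le 1$ and
$|g_i| \le p_i^2(\kappa_1 + B + c_i) \le p_i^2(\bar B + B 1_{i \le m})$.

(iii) Example $j$ enters \eqref{eq:g} only through $q_j\nabla\ell_j$ in $g^w$ and
$q_j^2\ell_j$ in $g_j$. Write the losses of its two versions as $B\theta^2$ and
$B\phi^2$, with $1 \ge \theta \ge \phi \ge 0$. Their gradients have norms at most
$G\theta$ and $G\phi$. Since $q_j \le (1-\alpha)/n$ and
$(\theta^2-\phi^2)^2 \le \theta^2-\phi^2$,
\[
  \frac{\norm{\Delta^w}^2}{s_1^2} + \frac{\norm{\Delta^\prv}^2}{s_2^2}
  \le \frac{(\theta+\phi)^2}{4} + \theta^2 - \phi^2
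  = \frac{4\theta^2}{3} - \frac{(\theta-3\phi)^2}{12} \le \frac43 . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}
\label{app:three}

\ThreeRuns*

\begin{proof}
When we expand around $\zeta_t - a_t$, the cross terms cancel:
\[
  \lambda\norm{\zeta_t - a'_t}^2 + \norm{\zeta_t - a''_t}^2
  = (1+\lambda)\norm{\zeta_t - a_t}^2 + \lambda(1+\lambda)\norm{a_t - a'_t}^2 .
\]
Sum over $t$, multiply by $-\frac12$ and exponentiate. This gives
\[
  f_a^{1+\lambda} \le e^{\lambda(1+\lambda)\rho} f_{a'}^{\lambda} f_{a''}
  = \bigl(e^\e f_{a'}\bigr)^{\lambda}
    \bigl(e^{\lambda(1+\lambda)\rho - \lambda\e} f_{a''}\bigr).
\]
Hence $f_a$ cannot exceed both of the quantities in parentheses.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\Main*

\begin{proof}
\emph{Privacy.} Fix two neighbors and consider the normalized noisy gradients
\[
  \zeta_t = \Bigl(\frac{g^w(v_t) + z_t^w}{\sigma_1},\
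  \frac{g^\prv(v_t) + z_t^\prv}{\sigma_2}\Bigr) \in \Rset^{d+n}.
\]
Since the function $g^\pub$ does not depend on the private sample, $v_t$ is the
same function of $\zeta_0,\dots,\zeta_{t-1}$ for both inputs. In particular, the
output is the same function of $\zeta$. The two laws of $\zeta$ have densities
$f_a$ and $f_{a'}$, where $a_t$ and $a'_t$ are the values of
$(g^w/\sigma_1, g^\prv/\sigma_2)$ for the two inputs at this common point $v_t$.
By Lemma~\ref{lem:objective}(iii),
\[
  \frac12\sum_t \norm{a_t - a'_t}^2
  \le \frac{T}{2}\cdot\frac43\cdot\frac{1}{4\tau^2 T} = \frac{\e^2}{6L} =: \rho .
\]
Take $\lambda = 2L/\e$. Then
$\lambda(1+\lambda)\rho - \lambda\e = (\e - 4L)/3$, which is at most $\log\delta$
exactly when $\e \le \log(81/\delta)$. Lemma~\ref{lem:three} thus gives
$f_a \le e^\e f_{a'} + \delta f_{a''}$. Integrate this over the set of $\zeta$
for which the output lies in $O$, and use $\int f_{a''} = 1$.

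\emph{Error.} For the analysis only, run one more iteration, $t = T$. Write
$\tilde g_t = g(v_t) + z_t$. Projection does not increase the distance to
$v^{*b}$, so
\[
  \tri{\tilde g_t^b, v_t^b - v^{*b}} \le
  \frac{\norm{v_t^b - v^{*b}}^2 - \norm{v_{t+1}^b - v^{*b}}^2}{2\eta_b}
  + \frac{\eta_b}{2}\norm{\tilde g_t^b}^2 .
\]
The noise $z_t$ is centered and independent of $v_t$. By
Lemma~\ref{lem:objective}, we therefore have
$\E\tri{\tilde g_t, v_t - v^*} \ge \E[\sfF(v_t)] - \sfF(v^*) \ge 0$ and
$\E\norm{\tilde g_t^b}^2 \le M_b^2$. Sum over $b$ and $0 \le t \le T$, discard
the term $t = 0$ on the left, and divide by $T$. By convexity and $T+1 \le 2T$,
\begin{equation}
\label{eq:allT}
  \E[\sfF(\bar v)] - \sfF(v^*) \le \sum_b \frac{M_b}{\sqrt{T}}
  \biggl(\frac{\norm{v_0^b - v^{*b}}^2}{2D_b} + D_b\biggr).
\end{equation}
Since $L \ge \log\frac1\delta$, the hypothesis on $T$ gives
$1/T \le d\tau^2/n^2$ and $\bar B^2/T \le B^2\tau^2\min(1, m^3/n^3)$. Together
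with $B \le \bar B$, this yields
\[
  \frac{M_w^2}{T} \le (1+16)\frac{G^2 d\tau^2}{n^2}, \qquad
  \frac{M_\pub^2}{T} \le 4\,\frac{B^2\tau^2}{n^3}, \qquad
  \frac{M_\prv^2}{T} \le (1+4)\frac{B^2\tau^2}{n^3}.
\]
As $\norm{w_0 - w^*} \le 2\Lambda$, the right-hand side of \eqref{eq:allT} is at
most
\[
  3\sqrt{17}\,\frac{G\Lambda\tau\sqrt{d}}{n}
  + \sqrt5\,\frac{B\tau}{n^{3/2}}\Bigl(2 + \frac{\norm{u_0-u^*}^2}{2}\Bigr).
\]
The claim follows from $3\sqrt{17} < 13$ and $\frac52\sqrt5 < 6$.
\end{proof}

\subsection{Release of the discrepancy}
\label{app:disc}

The empirical discrepancy
$\hat d = \sup_{w \in \sW} \bigl|\frac1n\sum_{i>m}\ell_i(w) -
\frac1m\sum_{i \le m}\ell_i(w)\bigr|$ changes by at most $B/n$ between neighbors.
\citet{BCMM} add Laplace noise of scale $2B/(\e n)$ to it, clip the result to
$[0,B]$ to obtain $\dprv$, and run the algorithm with $\e/2$ in place of $\e$.
This step needs no composition theorem either. The two densities of the
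unclipped value satisfy $h \le e^{\e/2}h'$. For each such value, and for
$\e/2 \le \log(81/\delta)$, the proof above gives
$f_a \le e^{\e/2}f_{a'} + \delta f_{a''}$. The joint densities therefore satisfy
$h f_a \le e^\e h' f_{a'} + \delta\, h f_{a''}$, which is \eqref{eq:three} for
the whole procedure.

\subsection{Proof of Proposition~\ref{prop:range}}
\label{app:range}

\Range*

\begin{proof}
Take $\Lambda = r = 1$, so that $B = 4$. Take $\alpha = \frac12$, $m = n$ and
$d = 4n^2$, and let all the $\kappa$'s and all the inputs $x_i$ be zero. (The
condition on $T$ in Theorem~\ref{th:main} then reads
$T \ge \e^2/\log\frac1\delta$, so imposing it does not exclude the example.) The
two neighbors differ in the label $y \in \{0,1\}$ of a private example $j$.
Write $p = p_j$ and $\eta = \eta_\prv$, and start $u_j$ at $2/p$. It evolves by
\[
  u_j \leftarrow \max\Bigl(\frac1p,\ u_j + \eta p^2
  \Bigl[\frac{y^2}{(p u_j)^2} - 8\tau\sqrt{T}\,\xi_t\Bigr]\Bigr),
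\]
with independent standard Gaussians $\xi_t$.

Fix $T$ and the $\xi_t$, and let $n \to \infty$. Since
$\eta p^2 \le 1/(B\sqrt{n}) \to 0$, the constraint is eventually inactive and
$p u_j \to 2$ at every step. Hence
\[
  \frac{\bar u_j - 2/p}{\eta p^2} \longrightarrow
  \sum_{t=0}^{T-1}\Bigl(1 - \frac tT\Bigr)
  \Bigl(\frac{y^2}{4} - 8\tau\sqrt{T}\,\xi_t\Bigr).
\]
The limit is Gaussian, with mean $y^2(T+1)/8$ and standard deviation at most
$8\tau T$. Comparing the left-hand side with $(T+1)/16$ thus identifies $y$. For
either label, the error probability tends to a number
\[
  P \le \exp\Bigl(-\frac{1}{2(128\tau)^2}\Bigr)
  = \exp\Bigl(-\frac{\e^2}{2^{15}L}\Bigr) \le e^{-2\e}.
\]
Privacy for all $n$ would force $1 - P \le e^\e P + \delta$, and so
$1 \le 2e^{-\e} + \frac12$, which is false.
\end{proof}

\section{Proofs of Section~\ref{sec:nonconvex}}
\label{app:nonconvex}

\subsection{Proof of Theorem~\ref{th:nonconvex}}

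\NonConvex*

\begin{proof}
The gradient of $\sfJ$ is given by \eqref{eq:g}, with $\kappa_1 q_i^2$ in place of
$\kappa_1 p_i^2$ and with $\omega_i = e^{\mu q_i}/\sum_j e^{\mu q_j}$. The proof
of Lemma~\ref{lem:objective}(ii) therefore applies, and
$\norm{\nabla_u \sfJ} \le K$ on $\sV$.

\emph{Privacy.} Replacing a private example $j$ changes $q_j\nabla\ell_j$ by at
most $s_1$ and $q_j^2\ell_j$ by at most $s_2$, and changes no other term of the
gradient. Thus Lemma~\ref{lem:objective}(iii) holds with $2$ in place of $4/3$.
For each value of $t^*$, the argument of Appendix~\ref{app:main} applies with
$\rho = \e^2/(4L)$ and $\lambda = 2L/\e$. The exponent is now $\e/2 - L$, which is
at most $\log\delta$ when $\e \le 2\log 3$.

\emph{One step.} Fix $v = (w,u) \in \sV$ and any vector $z = (z^w,z^u)$. Let
$v' = (w',u') = \proj_\sV\bigl(v - (\nabla\sfJ(v) + z)/\gamma\bigr)$, and write
$\sG(v) = (\sG^w,\sG^u)$. We claim that
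\begin{equation}
\label{eq:step}
  \norm{\sG(v)}^2 \le 2\gamma\bigl(\sfJ(v) - \sfJ(v')\bigr) + \norm{z}^2 + 4K^2 .
\end{equation}

First move $w$. Put $g = \nabla_w\sfJ(v)$ and $H = \gamma(w - w')$. The convex set
$C = \gamma(w - \sW)$ contains $0$, and we have $\sG^w = \proj_C(g)$ and
$H = \proj_C(g + z^w)$. The inequality
$\tri{x - \proj_C x,\, y - \proj_C x} \le 0$, valid for $y \in C$, gives
\[
  \tri{g,\sG^w} \ge \norm{\sG^w}^2, \qquad
  \tri{g, H - \sG^w} \ge \tri{H - z^w, H - \sG^w}.
\]
Since $\sum_i q_i \le 1$, the function $\sfJ(\cdot,u)$ has a $\gamma$-Lipschitz
gradient. Therefore
\begin{align*}
  2\gamma\bigl(\sfJ(w,u) - \sfJ(w',u)\bigr)
  &\ge 2\tri{g,H} - \norm{H}^2\\
  &\ge \norm{\sG^w}^2 + \norm{H - \sG^w - z^w}^2 - \norm{z^w}^2
  \ \ge\ \norm{\sG^w}^2 - \norm{z^w}^2 .
\end{align*}

Next move $u$. Projection is non-expansive, so $\norm{\sG^u} \le K$ and
$\gamma\norm{u' - u} \le K + \norm{z^u}$. As $\sfJ(w',\cdot)$ is $K$-Lipschitz on
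$\sU$,
\[
  2\gamma\bigl(\sfJ(w',u) - \sfJ(w',u')\bigr) \ge -2K(K + \norm{z^u})
  \ge \norm{\sG^u}^2 - \norm{z^u}^2 - 4K^2 .
\]
Adding the last two displays proves \eqref{eq:step}.

\emph{Summation.} The function $\sfJ - \frac{\kappa_\infty}{\mu}\log(m+n)$ takes
values in $[0, B+\bar B]$. Hence $2\gamma(\sfJ(v) - \sfJ(v')) \le A^2$ for any two
points of $\sV$. Moreover, $\E\norm{z_t}^2 = T\nu^2$. Running one more iteration
for the analysis and averaging \eqref{eq:step} over $t = 1,\dots,T$, we obtain
\[
  \E\norm{\sG(v_{t^*})}^2 \le \frac{A^2}{T} + T\nu^2 + 4K^2 .
\]
If $A \ge \nu$, then $A/\nu \le T \le 2A/\nu$ and the theorem follows. If
$A < \nu$, then \eqref{eq:step} with $z = 0$ gives
$\norm{\sG(v)}^2 \le A^2 + 4K^2 \le A\nu + 4K^2$ at every $v \in \sV$.
\end{proof}

\end{document}
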